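# Approximate Global Optimality Conditions over Polytopes: the Exponent 3/4 and Its Optimality under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of an even convex function of $d$ linear forms over a polytope given by $m$ inequalities. In deterministic polynomial time we construct fewer than $9d^2$ vertices, the same for all such functions. Either one of them improves the current point, or the image of the polytope lies in the current Lebesgue set dilated by $O(d^{3/4}\ln^{1/4}m)$. Our main result is that the exponent $3/4$ is optimal. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm attains the factor $d^{3/4-\varepsilon}$ for all norms given by a first-order oracle, when the polytope may have more than $d$ variables. The same threshold holds for one reverse-convex norm constraint.

**Key words:** Convex maximization, Lebesgue set, Set inclusion, Lagrange multipliers, Hardness of approximation.

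## 1. Introduction

A feasible point $z$ maximizes a convex function $f$ over a set $D$ exactly when $D$ lies in the Lebesgue set of $f$ at $z$. Strekalovsky [1] turned this inclusion into a global optimality condition (GOC), which for smooth $f$ reads

$$\langle \nabla f(y),x-y\rangle\le 0\qquad \forall x\in D,\quad \forall y:\ f(y)=f(z). \tag{1}$$

He required a GOC to reduce the problem to simpler ones and to have the Algorithmic Property: its failure must produce a better feasible point. He identified the choice of finitely many $y$ as the obstacle, and hoped that such conditions would lead to methods for problems of large dimension.

Norm maximization over a polytope is NP-hard [2], so a condition that can be checked in polynomial time cannot be expected to be exact. How much must it lose? We study this question for the problem

$$f(Tx)\to\max,\qquad x\in D=\{x\in\mathbb R^N: Ax\le b\}. \tag{P}$$

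Here $D$ is nonempty and bounded, $A$ has $m$ rows, $T:\mathbb R^N\to\mathbb R^d$ is linear, and $A,b,T$ are rational and given explicitly. The function $f:\mathbb R^d\to\mathbb R$ is even and convex. It is available through a first-order oracle, which returns a value and a subgradient. Thus $d$ is the number of nonlinear variables. Polynomial time refers to the length of $A,b,T$.

For a norm $f$ with unit ball $S$, the question takes the following form.

**The $\tau$-inclusion problem.** Answer "yes" if $TD\subset S$, and "no" if $TD\not\subset\tau S$. In the remaining case either answer is allowed.

Any algorithm that solves (P) within a factor $\tau$ solves this problem. Let us recall what is known.

a) With unlimited computation, $\tau=\sqrt d$ is attained by polynomially many evaluations of $f$. This follows from John's theorem [3]; see also [4].

b) Polynomially many oracle calls cannot beat the order $\sqrt{d/\ln d}$, even for the cube [5]. Eisenbrand, Rothvoss, Russo and Skorupinski [6] recently attained this order in polynomial time for zonotopes.

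c) For a general polytope, the best factor we know of is $O(d/\ln d)$. It is obtained by sampling [7, 6] and does not use the inequalities. It is optimal if the feasible set, too, is known only through an oracle [6]; that proof rests on [8].

The exponent for polytopes given by inequalities was therefore between $1/2$ and $1$. We show that it is $3/4$. Theorem 1 gives a finite GOC with the Algorithmic Property and $\tau=O(d^{3/4}\ln^{1/4}m)$. Theorem 2, the main result, excludes $\tau=d^{3/4-\varepsilon}$ for every randomized polynomial-time method, whether it uses level-surface points, cuts or branching.

Theorem 2 assumes the randomized Exponential Time Hypothesis (ETH, see [9]): no bounded-error algorithm decides 3-SAT with $\ell$ variables in time $2^{o(\ell)}$. By a), some computational assumption is unavoidable. The hard polytopes have $d^{O(\ln d)}$ variables and inequalities, and the hard norm depends on the instance.

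The upper bound uses the factorization of slacks through Lagrange multipliers, as in Yannakakis [10], and determinant arguments of the kind found in [11, 12]. The lower bound uses local distributions in the style of Sherali and Adams [13], and a subexponential reduction in the spirit of [14]. Encoding constraint satisfaction by quadratic functions on polytopes goes back to [15], and hiding one functional in a norm is the usual adversary of [5, 8].

The lower bound also needs two further ideas. The first is a signed array in which the contribution of every row or column that an algorithm can guess cancels. The second is to use Goldreich–Levin decoding [16] to turn any remaining correlation into a satisfying assignment.

Sections 2 and 3 give the optimality condition. Sections 4 and 5 prove that its exponent is optimal. Section 6 treats reverse-convex problems.

## 2. Multipliers and set inclusions

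We write $|\cdot|$ for the Euclidean norm and $\operatorname{aco}Y=\operatorname{conv}(Y\cup -Y)$. We use freely that an optimal vertex and a dual solution of a linear program, both of polynomial length, can be found in polynomial time [17].

For $g\in\mathbb R^d$ consider the linearized problem

$$\langle g,Tx\rangle\to\max,\qquad x\in D, \tag{2}$$

and denote its value by $\sigma(g)$. Put $s_j(x)=b_j-A_jx$ for $1\le j\le m$, and $s_0(x)=1$. By duality there are multipliers $\lambda_1,\dots,\lambda_m\ge0$ such that, with $\lambda_0=-\sigma(g)$,

$$-\langle g,Tx\rangle=\sum_{j=0}^m\lambda_js_j(x)\qquad\forall x. \tag{3}$$

In this section $1\le d\le m$, and

$$R=8d(m+1),\qquad p=\lceil\log_2 3R\rceil,\qquad \kappa=\sqrt{2p}.$$

**LEMMA 1.** *In polynomial time one can find $g_1,\dots,g_R\in\{-1,1\}^d$, with multipliers $\lambda_{ij}$ for $g_i$, such that*

$$\sum_i\langle g_i,u\rangle^2\ge \tfrac R2|u|^2\qquad\forall u\in\mathbb R^d, \tag{4}$$

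*and such that the vectors $v_j=-\sum_i\lambda_{ij}g_i$, $0\le j\le m$, satisfy*

$$|v_j|\le\kappa\sum_i|\lambda_{ij}|+\Big(d\sum_i\lambda_{ij}^2\Big)^{1/2}. \tag{5}$$

*Proof.* 1) Suppose that $g_1,\dots,g_r$ have been chosen, $0\le r<R$. Let $v_j^r=-\sum_{i\le r}\lambda_{ij}g_i$ and

$$\Phi(g)=\frac{\sum_{i\le r}\langle g,g_i\rangle^2}{rd+R/16}+\sum_{j:\,v_j^r\ne0}\left(\frac{\langle g,v_j^r\rangle^2}{2p\,|v_j^r|^2}\right)^{p}.$$

For a uniform sign vector $g$ we have $\mathbb E\langle g,v\rangle^{2p}\le(2p-1)!!\,|v|^{2p}\le p^p|v|^{2p}$. Hence

$$\mathbb E\,\Phi\le\frac{16d}{16d+1}+(m+1)2^{-p}\le\frac{16d}{16d+1}+\frac1{24d}\le1 .$$

The conditional expectations of $\Phi$, given some coordinates of $g$, can be computed exactly by the binomial recursion for moments of partial sums. Fixing the coordinates one at a time, we obtain $g=g_{r+1}$ with $\Phi(g)\le1$. Therefore

$$\sum_{i\le r}\langle g,g_i\rangle^2\le rd+\frac R{16},\qquad |\langle g,v_j^r\rangle|\le\kappa|v_j^r|\quad\forall j. \tag{6}$$

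2) The matrix $E_r=\sum_{i\le r}g_ig_i^\top-rI$ has zero trace. By (6), its Frobenius norm satisfies

$$\|E_{r+1}\|^2=\|E_r\|^2+2g^\top E_rg+d^2-d\le\|E_r\|^2+R/4 .$$

Thus $\|E_R\|\le R/2$, which gives (4).

3) We prove (5) for the partial sums by induction. Let $a=\kappa\sum_{i\le r}|\lambda_{ij}|$, $c=d\sum_{i\le r}\lambda_{ij}^2$ and $\lambda=|\lambda_{r+1,j}|$. If $|v_j^r|\le a+\sqrt c$, then (6) gives

$$|v_j^{r+1}|^2\le(|v_j^r|+\kappa\lambda)^2+d\lambda^2\le\big(a+\kappa\lambda+\sqrt{c+d\lambda^2}\big)^2. \qquad\square$$

**PROPOSITION 1.** *Given a rational positive definite matrix $Q$, one can find in polynomial time a vertex $\bar x$ of $D$ such that*

$$\langle QTx,Tx\rangle\le\rho\,\langle QT\bar x,T\bar x\rangle\quad\forall x\in D,\qquad \rho=24(\kappa+1)\sqrt d .$$

*Proof.* Take a rational factorization $Q=L^\top\Delta L$ with $\Delta$ diagonal, and round the numbers $\sqrt{\Delta_{ii}}$ up to powers of two. This gives a rational matrix $B$ with $\langle Qu,u\rangle\le|Bu|^2\le4\langle Qu,u\rangle$. Replacing $T$ by $BT$, it suffices to treat $Q=I$ with the factor $\rho/4$.

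Solve (2) for all the directions $\pm g_i$ and $v_j$ of Lemma 1. Among the resulting vertices let $\bar x$ have the largest value $\gamma=|T\bar x|$. Then $|\sigma(\pm g_i)|\le\gamma\sqrt d$ and $\sigma(v_j)\le\gamma|v_j|$.

Fix $x\in D$ and put $w_{ij}=|\lambda_{ij}|s_j(x)$. By (3),

$$\sum_jw_{ij}=|\sigma(g_i)|+\sigma(g_i)-\langle g_i,Tx\rangle\le3\gamma\sqrt d .$$

Using (4), (3), (5) and the Cauchy–Schwarz inequality in turn, we obtain

$$\begin{aligned}
\tfrac R2|Tx|^2&\le\sum_i\langle g_i,Tx\rangle^2=\sum_js_j(x)\langle v_j,Tx\rangle\le\gamma\sum_js_j(x)|v_j|\\
&\le\gamma\Big(\kappa\sum_{i,j}w_{ij}+\Big(d(m+1)\sum_{i,j}w_{ij}^2\Big)^{1/2}\Big)\\
&\le3\gamma^2\sqrt d\,\big(\kappa R+\sqrt{d(m+1)R}\big)\le3(\kappa+1)R\sqrt d\,\gamma^2. \qquad\square
\end{aligned}$$

**PROPOSITION 2.** *Suppose that $TD$ spans $\mathbb R^d$. In polynomial time one can find vertices $x^1,\dots,x^r$ of $D$, $r<9d^2$, such that*

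$$TD\subset\sqrt{2\rho d}\,\operatorname{aco}\{Tx^1,\dots,Tx^r\}. \tag{7}$$

*Proof.* Write $u_i=Tx^i$.

1) For $i=1,\dots,d$, choose $c_i\ne0$ orthogonal to $u_1,\dots,u_{i-1}$. Choose a vertex $x^i$ maximizing $|\langle c_i,Tx\rangle|$, and scale $c_i$ so that the maximum is $1$. In the coordinates $\langle c_i,\cdot\rangle$ we have $TD\subset[-1,1]^d$ and $|\det(u_1,\dots,u_d)|=1$.

2) For $r=d,d+1,\dots$ put $\Sigma_r=\sum_{i\le r}u_iu_i^\top$. Let $x^{r+1}$ be given by Proposition 1 with $Q=\Sigma_r^{-1}$. Stop if $\langle\Sigma_r^{-1}u_{r+1},u_{r+1}\rangle\le2d/r$. Otherwise $\det\Sigma_{r+1}>(1+2d/r)\det\Sigma_r$.

In the coordinates of step 1), $\det\Sigma_d=1$, and $\det\Sigma_r\le r^d$ by Hadamard's inequality. If the process reached $r_0=9d^2$, we would have

$$r_0^d\ge\det\Sigma_{r_0}>\prod_{r=d}^{r_0-1}\frac{r+2d}{r}=\prod_{i=0}^{2d-1}\frac{r_0+i}{d+i}\ge\Big(\frac{r_0}{3d}\Big)^{2d}=r_0^d .$$

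So it stops earlier. All the $u_i$ are images of vertices, so all numbers keep polynomial length.

3) On stopping, every $u\in TD$ satisfies $\langle\Sigma_r^{-1}u,u\rangle\le2\rho d/r$. Now $u=\sum_{i\le r}\langle\Sigma_r^{-1}u,u_i\rangle u_i$, and

$$\sum_{i\le r}|\langle\Sigma_r^{-1}u,u_i\rangle|\le\big(r\langle\Sigma_r^{-1}u,u\rangle\big)^{1/2}\le\sqrt{2\rho d}. \qquad\square$$

## 3. Convex maximization over a polytope

For $z\in D$ let $S(f,z)=\{u\in\mathbb R^d:f(u)\le f(Tz)\}$.

**THEOREM 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm which, given $A,b,T$, returns vertices $x^1,\dots,x^r$ of $D$, $r<9d^2$, with the following properties. Put $\tau=Cd^{3/4}(\ln m)^{1/4}$, and let $f$ be any even convex function.*

i) *If $z$ is a global solution of (P), then*

$$f(Tx^i)\le f(Tz),\qquad i=1,\dots,r. \tag{8}$$

ii) *If $z\in D$ satisfies (8), then $TD\subset\tau S(f,z)$.*

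iii) *If $f$ is a norm, then the best of the $x^i$ solves (P) within the factor $\tau$. In particular, the $\tau$-inclusion problem is solved.*

*Proof.* The case $TD=\{0\}$ is trivial. Otherwise replace $\mathbb R^d$ by the span of $TD$, which can be found by linear programming. Then $d\le N<m$, so $\kappa=O(\sqrt{\ln m})$, and the factor in (7) is at most $\tau$.

Assertion i) is clear. Under (8), the symmetric convex set $S(f,z)$ contains all the $Tx^i$, so (7) gives ii). For iii), apply ii) to the best $x^i$. $\square$

*Remarks.* 1) Condition (8) has the Algorithmic Property: a violated inequality exhibits a better feasible point.

2) Each problem (2) solved in Proposition 1 is a test of the form (1) for an auxiliary quadratic function. The vectors $v_j$ prescribe the points of its level surface to be tested. They are built from Lagrange multipliers, which an oracle for the feasible set does not reveal. This is how the barrier in c) is avoided.

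3) Evenness serves only to place $-Tx^i$ in $S(f,z)$. If $TD=-TD$, then any convex $f$ can be treated by testing the points $\pm Tx^i$.

## 4. Polytopes with a hidden point

Fix an even integer $P\ge2$. Let $n$ be large in terms of $P$, and put

$$k=2^n,\qquad d=3k^2,\qquad \ell=n^3,\qquad t=Pn,\qquad J=160P^2 .$$

Let $\mathbb F$ be the field with $k$ elements, $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ its trace, and $\chi(c)=(-1)^{\operatorname{Tr}c}$. We regard $V=\mathbb F^{n\times n}$ as an $\ell$-dimensional space over $\mathbb F_2$, with dual $V^*$.

Take the complete bipartite graph with $k$ left and $k$ right vertices. These are the *core* vertices and edges. Attach to every core vertex $k$ new pendant vertices on the opposite side. The resulting graph has $d$ edges, which index the coordinates of $\mathbb R^d$. Put $\omega_e=1$ for a core edge and $\omega_e=-1$ for a pendant edge.

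Let $E(v)$ be the star of a core vertex $v$. Then

$$\sum_{e\in E(v)}\omega_e=0\quad\text{for every core }v,\qquad\text{while}\qquad\sum_e\omega_e=-k^2. \tag{9}$$

An *array* assigns a vector $\alpha_a\in\mathbb F^n$ to each left vertex $a$ and a vector $\beta_b\in\mathbb F^n$ to each right vertex $b$. For an edge $e=ab$ and $X\in V$ define

$$L_e(X)=\operatorname{Tr}(\alpha_a^\top X\beta_b),\qquad u_e(X)=(-1)^{L_e(X)},\qquad\theta_e(X)=\omega_eu_e(X).$$

By (9),

$$|\langle\theta(X),u(X)\rangle|=k^2. \tag{10}$$

The *label* of a core vertex is $h_a(X)=X^\top\alpha_a$ on the left and $h_b(X)=X\beta_b$ on the right. For $e\in E(v)$, let $\gamma_{ve}$ be the vector at the other end of $e$. Then $u_e(X)=\chi(\langle h_v(X),\gamma_{ve}\rangle)$.

A set $H$ of edges is *null* if $\sum_{e\in H}L_e=0$, or equivalently if $\sum_{ab\in H}\alpha_a\beta_b^\top=0$. A set of vertices *covers* $H$ if it meets every edge of $H$.

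**LEMMA 2.** *Let all vectors of the array be independent and uniform. With probability tending to $1$ as $n\to\infty$, they are all nonzero and the following hold.*

i) *For every core $v$ and every $\eta\in\mathbb F^n$,*
$$\Big|\sum_{e\in E(v)}\omega_e\chi(\langle\eta,\gamma_{ve}\rangle)\Big|\le2n\sqrt k .$$

ii) *For every core $v$ and every probability vector $\pi$ on $\mathbb F^n$,*
$$\sum_{e\in E(v)}\Big(\sum_\eta\pi(\eta)\chi(\langle\eta,\gamma_{ve}\rangle)\Big)^2\le6k|\pi|^2+n^9 .$$

iii) *Every nonzero $w\in\mathbb F^n$ is orthogonal to the vectors of at most $n^2$ core vertices on each side.*

iv) *For every null set $H$ with $|H|\le t$ there is a set $U(H)$ of at most $J$ core vertices with the following property. A set $U$ of at most $J$ core vertices covers $H$ if and only if $U\supset U(H)$.*

*Proof.* 1) For $\eta=0$ the sum in i) vanishes by (9). Otherwise it consists of $2k$ independent uniform signs, and by Hoeffding's inequality the bound fails with probability at most $2e^{-n^2}$. There are $2k\cdot2^{n^2}$ pairs $(v,\eta)$, so i) follows.

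2) We use the Rudelson–Vershynin theorem [18] in the form of [19, Theorem 12.31]. Let $\Phi$ consist of $k'$ independent uniformly chosen rows of a Hadamard matrix of order $K$, where $k'\ge C_1s\ln^4K$ and $C_1$ is absolute. Then, with probability at least $1-K^{-\ln^3K}$, we have $|\Phi w|^2\le\frac32k'|w|^2$ for all $w$ with at most $s$ nonzero entries.

Apply this to each star, with $K=2^{n^2}$, $k'=2k$ and $s=\lfloor2k/(C_1n^8)\rfloor$. Split $\pi$ into blocks of $s$ entries, in decreasing order. The norms of the blocks sum to at most $|\pi|+s^{-1/2}$. Hence $|\Phi\pi|^2\le6k|\pi|^2+6k/s$, which gives ii).

3) For a fixed $w$ and a fixed side, iii) fails with probability at most $\binom{k}{n^2}k^{-n^2}\le1/(n^2)!$. There are fewer than $2^{n^2}$ vectors $w$, so iii) follows.

4) Each side has at most $2k^2$ vertices. Put $q=\lfloor n/4\rfloor$. The probability that some $q$ vectors on one side are linearly dependent over $\mathbb F$ is at most $2(2k^2)^qk^{q-n}=o(1)$. We exclude this event. In particular, all vectors are nonzero.

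5) View an edge set $H$ as a zero–one matrix, and put $r=10P$. Suppose that $H$ has rank at least $r$ over $\mathbb F_2$, and hence over $\mathbb F$. Then among the vectors $\zeta_a=\sum_{b:\,ab\in H}\beta_b$ there are $r$ which are jointly uniform.

If these span a space of dimension less than $r/2$, then at least $r/2$ of them lie in the span of their predecessors. This has probability at most $2^rk^{(r-n)r/2}$. Otherwise, given the $\beta_b$, the $n$ rows of $\sum_a\alpha_a\zeta_a^\top$ are independent and uniform in a space of dimension at least $r/2$. They all vanish with probability at most $k^{-nr/2}$.

So $H$ is null with probability at most $k^{-nr/3}=k^{-10Pn/3}$. There are at most $(d+1)^t\le k^{3Pn}$ sets of size at most $t$. We may therefore assume that all null sets of this size have rank less than $r$.

6) Let $H$ be such a null set. Let $U(H)$ consist of the vertices of degree greater than $n/(8r)$ in $H$. They are core vertices, and there are at most $16rP=J$ of them.

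Let $H'$ consist of the edges of $H$ that avoid $U(H)$. It is a submatrix of $H$, so its rank is less than $r$. Its degrees are at most $n/(8r)$. Considering a basis of its rows and a basis of its columns, we see that $H'$ meets at most $n/8$ vertices on each side. By step 4), on each side the vectors of these vertices and of $U(H)$ are linearly independent.

Suppose that $ab\in H'$. Choose an $\mathbb F$-linear functional equal to $1$ at $\alpha_a$ and to $0$ at the other left vectors of this family. Choose one for $\beta_b$ in the same way. Their tensor product takes the value $1$ on $\sum_{a'b'\in H}\alpha_{a'}\beta_{b'}^\top=0$, a contradiction. Hence $U(H)$ covers $H$.

Conversely, a cover that omits a vertex of $U(H)$ must contain its neighbours in $H$, and there are more than $n/(8r)\ge J$ of them. This proves iv). $\square$

Call an array *good* if it has the properties of Lemma 2. We now construct the polytope.

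Let $\varphi$ be a 3-CNF formula in the variables $s_1,\dots,s_\ell$, and let $G:\mathbb F_2^\ell\to V$ be an $\mathbb F_2$-linear isomorphism. Define $\pi_i\in V^*$ by $\pi_i(Gs)=s_i$. The *basic* subspaces of $V^*$ are the following:

- for each core $v$, the space $W_v$ of forms depending only on $h_v(X)$;
- for each $j$, the spaces $\mathrm{Col}_j$ and $\mathrm{Row}_j$ of forms depending only on the $j$-th column, respectively row, of $X$;
- for each $i$, the span $\Pi_i$ of the forms $\pi_{ij}\in\mathrm{Col}_j$ and $\pi'_{ij}\in\mathrm{Row}_j$ determined by $\pi_i=\sum_j\pi_{ij}=\sum_j\pi'_{ij}$;
- for each clause, the span $\Gamma$ of the forms $\pi_i$ of its variables.

Each has dimension at most $n^2$. A *view* is a sum of at most three basic subspaces.

A point $\mu$ of the polytope $D=D(\varphi,G)$ consists of one probability distribution $\mu_W$ for each view $W$, on the set of restrictions $X|_W$, $X\in V$. We impose two kinds of linear constraints:

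- any two distributions $\mu_W,\mu_{W'}$ have the same marginal on $W\cap W'$;
- for each clause, $\mu_\Gamma$ is supported on values that satisfy the clause.

Thus an event that depends on forms from a single view has a well-defined probability. Let $\mu_v$ denote the distribution of the label $h_v$. Define

$$(T\mu)_e=\mathbb E_\mu(-1)^{L_e}=\sum_\eta\mu_v(\eta)\chi(\langle\eta,\gamma_{ve}\rangle),\qquad e\in E(v). \tag{11}$$

The data of $D$ and $T$ can be written down in time $2^{O(n^2)}$, with an absolute constant in the exponent. If $s$ satisfies $\varphi$, then the point masses at $Gs$ give a point of $D$, so

$$u(Gs)\in TD. \tag{12}$$

Given $\mu\in D$, a core vertex $v$ and $\eta$ with $\mu_v(\eta)>0$, define an assignment $s^{v,\eta}$ as follows. Its $i$-th entry is the more likely value of $\pi_i$ conditional on $h_v=\eta$, with ties resolved to $0$. Call $\mu$ *revealing* if some $s^{v,\eta}$ satisfies $\varphi$. This can be tested in polynomial time in the length of $\mu$.

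**LEMMA 3.** *If the array is good and $\mu\in D$ is not revealing, then $|T\mu|^2\le3kn^9$.*

*Proof.* 1) Let $\bar\mu_W$ be the distribution of the difference of two independent samples from $\mu_W$. These distributions also agree on intersections of views.

Each $s^{v,\eta}$ violates some clause. Conditional on $h_v=\eta$, this clause holds with probability one. So one of its variables takes its less likely value with conditional probability in $[1/3,1/2]$. Two independent conditional samples of that variable differ with probability at least $4/9$. Multiplying by $\mu_v(\eta)^2$ and summing over $\eta$, we get

$$\tfrac49|\mu_v|^2\le\sum_{i=1}^\ell\bar\mu(h_v=0,\ \pi_i=1). \tag{13}$$

2) Let $v=a$ be a left core vertex, and write $X_j$ for the $j$-th column. Working first in the view $W_a+\Pi_i$ and then in $W_a+\Pi_i+\mathrm{Col}_j$, we obtain

$$\bar\mu(h_a=0,\pi_i=1)\le\sum_j\bar\mu(h_a=0,\pi_{ij}=1)\le\sum_j\bar\mu(\langle\alpha_a,X_j\rangle=0,\ X_j\ne0).$$

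For fixed $j$, the last events all belong to the single view $\mathrm{Col}_j$. By Lemma 2 iii), their probabilities sum over $a$ to at most $n^2$. Hence (13) gives $\sum_a|\mu_a|^2\le\frac94\ell n^3=\frac94n^6$. The right core vertices are treated in the same way, using rows.

3) The stars cover all edges. By (11) and Lemma 2 ii),

$$|T\mu|^2\le6k\cdot\tfrac92n^6+2kn^9\le3kn^9. \qquad\square$$

The next estimate is the key one. An algorithm can guess a whole label, and thereby obtain $2k$ correct coordinates. The signs $\omega_e$ make such guesses useless, even when their probability is as small as $2^{-O(n^2)}$.

**PROPOSITION 3.** *Let the array be good, let $\mu\in D$ be not revealing, and put $y=T\mu$. For $X$ uniform in $V$,*

$$\mathbb E\,\langle\theta(X),y\rangle^{t}\le(n^6\sqrt k)^{t}. \tag{14}$$

*Proof.* 1) For $\xi\in\{-1,1\}^d$ put $\Psi(\xi)=\sum_e\omega_ey_e\xi_e$, and expand

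$$\Psi(\xi)^t=\sum_{|H|\le t}c_H\prod_{e\in H}\xi_e .$$

The left side of (14) is the sum of $c_H$ over the null sets $H$. For a set $U$ of at most $J$ core vertices, let $\psi(U)$ be the sum of $c_H$ over the null sets with $U(H)=U$. Then the left side of (14) equals $\sum_{|U|\le J}\psi(U)$.

2) For such a set $U$ define a random vector $\xi^U$. If $e$ meets $U$, put $\xi^U_e=u_e(X)$. Let the other coordinates be uniform signs, independent of each other and of $X$.

The mean of $\prod_{e\in H}\xi_e^U$ is $1$ if $H$ is null and covered by $U$, and is $0$ otherwise. By Lemma 2 iv),

$$\mathbb E\,\Psi(\xi^U)^t=\sum_{U'\subset U}\psi(U').$$

There are at most $(2k+1)^J$ sets $U$. Möbius inversion therefore gives

$$\mathbb E\,\langle\theta(X),y\rangle^t\le(4k+2)^J\max_{|U|\le J}\mathbb E\,\Psi(\xi^U)^t. \tag{15}$$

3) For every $X$ and every core $v$, (11) and Lemma 2 i) give

$$\Big|\sum_{e\in E(v)}\omega_ey_eu_e(X)\Big|=\Big|\sum_\eta\mu_v(\eta)\sum_{e\in E(v)}\omega_e\chi(\langle\eta+h_v(X),\gamma_{ve}\rangle)\Big|\le2n\sqrt k .$$

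At most $J^2$ edges lie in two stars of $U$, and $|y_e|\le1$. Hence the edges meeting $U$ contribute at most $2Jn\sqrt k+J^2$ to $|\Psi(\xi^U)|$.

By Khintchine's inequality and Lemma 3, the sum over the other edges has $L_t$-norm at most $\sqrt t\,|y|\le\sqrt{3P}\,n^5\sqrt k$. Finally, $(4k+2)^{J/t}$ stays bounded as $n\to\infty$. So (15) implies (14) for large $n$. $\square$

## 5. Optimality of the exponent

We use the Goldreich–Levin theorem [16] in the following form. Let $s\in\mathbb F_2^\ell$, and let $\mathcal B$ be a randomized procedure that maps linear forms $c$ on $\mathbb F_2^\ell$ to signs. Suppose that

$$\mathbb E\big[\mathcal B(c)(-1)^{c(s)}\big]\ge\delta$$

over a uniform $c$ and the coins of $\mathcal B$. Then an algorithm using $\mathrm{poly}(\ell/\delta)$ steps and calls to $\mathcal B$ outputs a list that contains $s$ with probability at least $1/2$.

**THEOREM 2.** *Let $\varepsilon,c_0>0$ and $\tau=c_0\,d^{3/4-\varepsilon}(\ln m)^{c_0}$. Suppose that a randomized polynomial-time algorithm solves the $\tau$-inclusion problem with error at most $1/3$, for all data $A,b,T$ and all norms given by a first-order oracle. Then 3-SAT with $\ell$ variables can be decided in randomized time $2^{O(\ell^{2/3})}$.*

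*Consequently, under randomized ETH no such algorithm exists, and no randomized polynomial-time algorithm solves (P) within the factor $\tau$ for all such norms.*

The norms in the proof are polyhedral, with rational facets of polynomial length, so reading the oracle's answers presents no difficulty.

*Proof.* Call the supposed algorithm $\mathcal A$. We may assume that $\varepsilon<1/2$ is rational. By padding, we may assume that the formula $\varphi$ has $\ell=n^3$ variables.

It suffices to find a satisfying assignment with constant probability, when one exists, in time $2^{O(n^2)}$. Draw a random array and keep it fixed. For the analysis, assume that it is good and fix a satisfying assignment $s$. The constant $P$ will be chosen in step 2); it does not affect the polytope.

1) *Two norms.* For an isomorphism $G$, write $D=D(\varphi,G)$ as $\{Ax\le b\}$ and define

$$f_0(y)=\min\{r_1+r_2+\|w\|_1:\ y=Tx^1-Tx^2+w,\ \ Ax^i\le r_ib,\ \ r_i\ge0\}. \tag{16}$$

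This is a norm, and $f_0\le1$ on $TD$. Its values and subgradients are computed by linear programming, without knowledge of $s$.

Put $\Lambda=2^{\lceil(1/2+\varepsilon)n\rceil}$ and

$$f_1(y)=\max\{f_0(y),\ |\langle\theta(Gs),y\rangle|/\Lambda\}.$$

By (10) and (12), the maximum of $f_1$ on $TD$ is at least $k^2/\Lambda\ge\frac12k^{3/2-\varepsilon}$. On the other hand, $\tau\le k^{3/2-2\varepsilon}n^{O(1)}$. So for large $n$, the correct answer is "yes" for $f_0$ and "no" for $f_1$.

2) *An experiment.* Choose $G$ uniformly and run $\mathcal A$ with the norm $f_0$, answering the query $0$ by the zero subgradient. At each nonzero query solve (16), and record the points $x^i/r_i\in D$ for which $r_i>0$. Note that $r_i=0$ forces $x^i=0$, since $D$ is bounded.

At most $B=2^{C_0n^2}$ points are recorded, where the integer $C_0$ depends only on $\mathcal A$. Choose an even $P$ with $\varepsilon P\ge C_0+1$.

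If $|\langle\theta(Gs),y\rangle|<\Lambda f_0(y)$, then the answer for $f_0$ at $y$ is also valid for $f_1$. For every $G$, the probabilities that $\mathcal A$ accepts the two norms differ by at least $1/3$. Hence, with probability at least $1/3$, some nonzero query satisfies $|\langle\theta(Gs),y\rangle|\ge\Lambda f_0(y)$.

Since $|\langle\theta(Gs),w\rangle|\le\|w\|_1$ and $\Lambda>1$, in that event some recorded point $\mu$ satisfies

$$|\langle\theta(Gs),T\mu\rangle|\ge\Lambda. \tag{17}$$

If the experiment records a revealing point with probability at least $1/6$, it already finds a satisfying assignment with that probability. Assume the contrary. Then, with probability at least $1/6$, it records a point that satisfies (17) and is not revealing.

3) *A moment that is too large.* At the end of the experiment choose a uniform index in $\{1,\dots,B\}$. If the recorded point $\mu$ with this index exists and is not revealing, put $y=T\mu$. Otherwise put $y=0$. Since $t=Pn$ is even, for large $n$ we have

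$$\mathbb E\,\langle\theta(Gs),y\rangle^t\ge\frac{\Lambda^t}{6B}\ge\frac{2^{n^2}}6\,k^{t/2}\ge(n^6\sqrt k)^t+1. \tag{18}$$

For a sequence of edges $\mathbf e=(e_1,\dots,e_t)$ put

$$L_{\mathbf e}=\sum_iL_{e_i}\in V^*,\qquad Y_{\mathbf e}=\prod_i\omega_{e_i}y_{e_i}\in[-1,1].$$

Then $\langle\theta(X),y\rangle^t=\sum_{\mathbf e}Y_{\mathbf e}(-1)^{L_{\mathbf e}(X)}$. For every realization of $y$, the terms with $L_{\mathbf e}=0$ add up to the mean of this expression over a uniform $X$. By Proposition 3 that mean is at most $(n^6\sqrt k)^t$. Subtracting it in (18), we get

$$\sum_{\mathbf e:\ L_{\mathbf e}\ne0}\mathbb E\big[Y_{\mathbf e}(-1)^{L_{\mathbf e}(Gs)}\big]\ge1. \tag{19}$$

4) *A predictor.* Put $\mathcal B(0)=1$. On input $c\ne0$, choose $\mathbf e$ uniformly among the $d^t$ sequences. If $L_{\mathbf e}=0$, return a uniform sign. Otherwise choose $G$ uniformly subject to $L_{\mathbf e}\circ G=c$, run the experiment with this $G$, and return a random sign with mean $Y_{\mathbf e}$.

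This procedure does not use $s$, and it takes time $2^{O(n^2)}$. Its random choices can be made with error at most $2^{-\ell^2}$, which is negligible below.

For a fixed $L_{\mathbf e}\ne0$ and a uniform $G$, the form $L_{\mathbf e}\circ G$ is uniform among the nonzero forms. Hence, if $c$ is a uniform nonzero form, the isomorphism chosen by $\mathcal B$ is uniform. Moreover, $c(s)=L_{\mathbf e}(Gs)$. The input $c=0$ contributes correlation $1$, so (19) gives

$$\mathbb E\big[\mathcal B(c)(-1)^{c(s)}\big]\ge d^{-t}=2^{-O(n^2)}.$$

The Goldreich–Levin algorithm now produces, in time $2^{O(n^2)}$, a list that contains $s$ with constant probability.

5) *The decision procedure.* Run both the experiment and the Goldreich–Levin algorithm, skipping any run in which $D$ is empty. Test all resulting assignments against $\varphi$, and accept if one satisfies it.

An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1/6-o(1)$, and repetition raises this above $2/3$. The total time is $2^{O(n^2)}=2^{O(\ell^{2/3})}$. $\square$

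*Remark.* Theorem 2 has a consequence in which no oracle appears. By John's theorem, there always exist $O(d^2)$ points $x^i\in D$ with $TD\subset\sqrt d\,\operatorname{aco}\{Tx^i\}$. Proposition 2 finds points for which the factor is $O(d^{3/4}\ln^{1/4}m)$. Under randomized ETH, no polynomial-time algorithm finds points for which it is $d^{3/4-\varepsilon}$, since evaluating $f$ at them would solve the inclusion problem.

## 6. Minimization over the complement of a convex set

Consider the reverse-convex problem

$$\langle c,x\rangle\to\min,\qquad x\in D,\quad f(Tx)\ge1, \tag{PR}$$

where $c$ is rational and $f$ is a norm given by a first-order oracle. Assume that (PR) is feasible, with optimal value $\nu$.

**THEOREM 3.** i) *Let $\tau=Cd^{3/4}\ln^{1/4}(m+1)$, and let $\delta>0$ be rational. In time polynomial in the length of $A,b,T,c,\delta$, one can find $x\in D$ with*

$$\langle c,x\rangle\le\nu+\delta,\qquad f(Tx)\ge1/\tau .$$

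ii) *Let $\tau$ be as in Theorem 2. Under randomized ETH, no randomized polynomial-time algorithm finds $x\in D$ with $f(Tx)\ge1/\tau$ for all feasible instances, even when $c=0$.*

*Proof.* i) For a level $r$, apply Theorem 1 to $D_r=\{x\in D:\langle c,x\rangle\le r\}$. Call $r$ successful if $D_r\ne\emptyset$ and one of the returned points has $f(Tx)\ge1/\tau$. If $r$ is not successful, then $f(Tx)<1$ throughout $D_r$, so $r<\nu$.

The level $\max_D\langle c,x\rangle$ is successful, and the level $\min_D\langle c,x\rangle-1$ is not. Bisection yields an unsuccessful $r_-$ and a successful $r_+\le r_-+\delta$. The point found at $r_+$ has the required properties.

ii) Apply such an algorithm to the norm $f/(2\tau)$, stopping it at its time bound. If $TD\not\subset2\tau S$, it finds $x\in D$ with $f(Tx)\ge2$. If $TD\subset S$, no such point exists. This solves the $2\tau$-inclusion problem, contrary to Theorem 2. $\square$

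## 7. Conclusion

For an explicitly given polytope with $m$ inequalities and a function of $d$ linear forms, we have obtained:

- a finite optimality condition for all even convex functions, constructed in deterministic polynomial time, which has the Algorithmic Property and certifies inclusion in the Lebesgue set up to the factor $O(d^{3/4}\ln^{1/4}m)$;
- the optimality of the exponent $3/4$ among all randomized polynomial-time methods, for oracle-given norms and under randomized ETH;
- the same threshold, under the same assumptions, for one reverse-convex norm constraint.

We have not determined the exponent when $N=d$, nor whether the lower bound follows from $\mathrm{NP}\not\subset\mathrm{BPP}$ alone.
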